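\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\BA}{\mathsf{A}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\Agg}{\mathsf{Agg}}
\newcommand{\uP}{\underline{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ldim}{LDim}
\DeclareMathOperator{\vc}{VCdim}

\title{The Trade-off Between Users and Samples\\ in User-Level Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, and Manurangsi showed that a class of Littlestone dimension $d$ can be learned to error $\alpha$ with user-level $(\eps,\delta)$-differential privacy from $O(\log(1/\delta)/\eps)$ users, each holding $(d/\alpha)^{O(1)}$ samples. They asked for a tight bound on the number of samples per user as a function of the number of users. We answer this question, up to logarithmic factors, in the worst case over classes of VC dimension $v\ge2$ and Littlestone dimension $d$. For every number $m$ of samples per user, the number of users required is
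\[
\tilde\Theta\left(\frac1\eps\left(\log\frac1\delta+\sqrt{\frac{vd}{\alpha m}}+\frac{d\log(1/\delta)}{\alpha m}\right)\right).
\]
For polynomially small $\delta$, our bounds match up to a constant factor when $v$ is constant or $m\le d/(\alpha v)$. In particular, once there are $\tilde O((v+\log(1/\delta))/\eps)$ users, user-level privacy is achievable with the same total number of samples as item-level privacy requires in the worst case.

The learner does not ask the users to agree on a hypothesis. It only needs the output distributions of a simple non-private rule, run on different groups of users, to share an exponentially small amount of mass.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits how much the output of an algorithm can depend on any one participant. Most of the theory of private learning assumes that a participant contributes a single example; this is \emph{item-level} privacy. In \emph{user-level} privacy, each of $n$ users contributes $m$ examples, and all $m$ must be protected together.

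A class is learnable with item-level $(\eps,\delta)$-DP exactly when its Littlestone dimension $d$ is finite~\cite{ALMM19,BLM20}. Ghazi, Kumar, and Manurangsi~\cite[Theorem 1]{GKM21} proved that every such class can be learned with user-level DP, to error $\alpha$ and with failure probability $\beta$, from only $O(\log(1/(\delta\beta))/\eps)$ users, provided that $m\ge\tilde O_\beta((d/\alpha)^{O(1)})$. Their first open question was to determine how many samples per user are needed for a given number of users.

Later progress came from generic reductions. Bun et al.~\cite{BGH23} showed that it suffices for $m$ to be roughly the square of the item-level sample complexity. Ghazi et al.~\cite{GKK23} showed that, for smaller $m$, one saves a factor of roughly $\sqrt m$ in the number of users. Meanwhile, the item-level bound was lowered from $\tilde O(d^6)$~\cite{GGKM21} to $\tilde O(d^5)$~\cite{Lyu25}, and then by Moran and Yan~\cite{MY26} to
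\begin{equation}\label{eq:item}
O\left(\frac{d\log(d/(\alpha\eps\delta))+\log(1/\beta)}{\alpha\eps}\right).
\end{equation}
Stemmer and Tsfadia~\cite{ST26} proved that this dependence on $d$ is optimal, even in VC dimension two. Together these results give a user-level learner with $\tilde O(\log(1/\delta)/\eps+d/(\eps^2\alpha\sqrt m))$ users.

In this paper we determine the whole trade-off between $n$ and $m$, up to logarithmic factors. Unlike the worst-case item-level bound, it involves the VC dimension as well as the Littlestone dimension.

\subsection{Our Results}

Our main result is the following learner. All logarithms are natural, and the formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,0.1)$ and $\eps,\delta\in(0,1)$. Let $C$ be a concept class with $\vc(C)\le v$ and $\Ldim(C)\le d$, where $1\le v\le d$, and put
\[
\tilde v=v\log\frac d\alpha,\qquad \tilde d=d\log\frac{d}{\alpha\delta\beta}.
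\]
For every $m\ge1$, there is an $(\eps,\delta)$-DP $(\alpha,\beta)$-accurate learner for $C$ that uses $m$ samples from each of
\[
n=O\left(\frac1\eps\left(\log\frac1{\delta\beta}+\sqrt{\frac{\tilde v\tilde d}{\alpha m}}+\frac{\tilde d}{\alpha m}\right)\right)
\]
users.
\end{theorem}

So the number of users falls like $1/m$ until $m$ is about $d/(\alpha v)$, and only afterwards like $1/\sqrt m$. The middle term is at most $\tilde v+\tilde d/(\alpha m)$, which gives our first corollary.

\begin{corollary}\label{cor:free}
There is an absolute constant $c$ such that, in the setting of Theorem~\ref{thm:main}, learning is possible whenever
\[
n\ge c\cdot\frac{v\log(d/\alpha)+\log(1/(\delta\beta))}{\eps}\qquad\text{and}\qquad nm\ge c\cdot\frac{d\log(d/(\alpha\delta\beta))}{\alpha\eps}.
\]
\end{corollary}

For $\beta\ge\delta$, the second condition is no more demanding than the item-level bound~\eqref{eq:item}. Thus the Littlestone dimension sets the total amount of data, and the VC dimension sets the number of users among whom it must be divided.

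If we keep the number of users of~\cite{GKM21} and solve for $m$, we get the following.

\begin{corollary}\label{cor:few}
In the setting of Theorem~\ref{thm:main}, $O(\log(1/(\delta\beta))/\eps)$ users with $O(vd\log^2(d/\alpha)/\alpha)$ samples each suffice. If $\delta\le\alpha/d$, the number of samples per user can be taken to be
\[
O\left(\frac d\alpha\left(1+\frac{v\log(d/\alpha)}{\log(1/\delta)}\right)\right)\le O\left(\frac{vd}{\alpha}\right).
\]
\end{corollary}

Our second result shows that each of the three terms in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:lb}
Let $2\le v\le d$ and $d\ge3$. Let $\alpha\le1/200$, $\beta\le0.1$, $\eps\in(0,1)$, and $0<\delta\le(\eps/(8d))^2$. There is a class $C$ with $\vc(C)\le v$ and $\Ldim(C)\le d$ such that, for every $m\ge1$, any $(\eps,\delta)$-DP $(\alpha,\beta)$-accurate learner for $C$ with $m$ samples per user requires
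\[
n=\Omega\left(\frac1\eps\left(\log\frac1\delta+\sqrt{\frac{vd}{\alpha m}}+\frac{d\log(1/\delta)}{\alpha m}\right)\right)
\]
users.
\end{theorem}

Suppose in addition that $\delta\le\min\{\alpha,\beta\}$. Then the first and third terms of the two theorems agree up to constant factors, and the middle terms agree up to a factor of $O(\sqrt{\log(d/\alpha)\log(1/\delta)})$. If $v$ is constant or $m\le d/(\alpha v)$, the middle terms are dominated by the others, and the worst-case number of users is $\Theta\big(\frac{\log(1/\delta)}{\eps}(1+\frac d{\alpha m})\big)$. Table~\ref{tab} compares these bounds with earlier ones. Like the learner of~\cite{GKM21}, ours is improper and is not computationally efficient.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Bound & \# users & \# samples/user & Ref.\\\hline
Upper & $O(\log(1/\delta)/\eps)$ & $(d/\alpha)^{O(1)}$ & \cite{GKM21}\\
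Upper & $O(\log(1/\delta)/\eps)$ & $\tilde O(d^2/\alpha^2)$ & \cite{BGH23} with \cite{MY26}\\
Upper & $O(\log(1/\delta)/\eps)$ & $O(vd/\alpha)$ & Corollary~\ref{cor:few}\\\hline
Upper & $\tilde O\big(\frac1\eps+\frac{d}{\eps^2\alpha\sqrt m}\big)$ & any $m$ & \cite{GKK23} with \cite{MY26}\\
Upper & $\tilde O\big(\frac1\eps+\frac1\eps\sqrt{\frac{vd}{\alpha m}}+\frac d{\eps\alpha m}\big)$ & any $m$ & Theorem~\ref{thm:main}\\
Lower & $\Omega\big(\frac1\eps+\frac1\eps\sqrt{\frac{vd}{\alpha m}}+\frac d{\eps\alpha m}\big)$ & any $m$ & Theorem~\ref{thm:lb}\\\hline
\end{tabular}
\caption{User-level $(\eps,\delta)$-DP learning in the central model, for constant $\beta$ and polynomially small $\delta$. Here $\tilde O$ also hides powers of $\log(1/\delta)$.}\label{tab}
\end{table}

\subsection*{Relation to Earlier Techniques}

Our proofs use the following ideas from earlier work.
\begin{itemize}
\item \textbf{Aggregation.} Dharangutte and Sanyal~\cite{DS26}, building on Linder et al.~\cite{LRSS25}, obtain item-level DP learners from the mass shared by the outputs of a rule on different subsamples. Lemma~\ref{lem:agg} is their mechanism with different parameters. Our main new step is Lemma~\ref{lem:cell}, which gives a rule whose shared mass is governed by the VC dimension.
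\item \textbf{The $\sqrt m$ saving.} Lemma~\ref{lem:back} is a variant of the theorems that derive perfect generalization from DP~\cite{CLN16,BGH23,GKK23}. We need a version that allows exponentially small likelihood ratios and loses no factor of $\log(1/\delta)$.
\item \textbf{Ranks.} The enlarged class, the rank of a hypothesis, the weights exponential in the rank, and the use of near-unanimous majorities in Section~\ref{sec:priors} come from Moran and Yan~\cite{MY26}, whose candidate sets have a related stability property. We give a short extremal argument for the form of stability that we need.
\item \textbf{Lower bounds.} Our hard class is a product of the classes of Stemmer and Tsfadia~\cite{ST26}. The first and third terms of Theorem~\ref{thm:lb} follow by adapting their group privacy argument. For the middle term we combine their class with a fingerprinting argument in the style of~\cite{BUV14,SU17}.
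\end{itemize}

\subsection{Proof Overview}

For this overview, take $\alpha$ and $\eps$ to be constants, ignore logarithmic factors, and suppose first that $C$ is finite with $|C|=e^d$.

In~\cite{GKM21}, the users reach the same hypothesis with high probability. We ask for much less. Take $2s$ users, and run a randomized rule on the pooled samples of each group of $s$ of them. If the resulting distributions have common mass $e^{-O(s)}$, then $O(s)$ users suffice for private learning.

Our rule is as follows. A sample divides $C$ into \emph{cells}, one for each labeling of its points. The rule picks a random cell with small empirical error and then a uniformly random member of that cell. To analyze it, consider the cell $Q^*$ of the combined sample of all $2s$ users that maximizes $|Q|\cdot e^{-\#\text{mistakes}}$. It makes at most $d$ mistakes, so it is accurate once $sm\gtrsim d$. When half of the users are dropped, $Q^*$ merges with other cells. There are only $e^{O(v)}$ of these. Each differs from $Q^*$ on $O(v+s)$ sample points, and so is larger than $Q^*$ by a factor of at most $e^{O(v+s)}$. Hence every group outputs a uniform member of $Q^*$ with probability $e^{-O(v+s)}$. Taking $s\approx v$ gives a learner with about $v$ users and $d/v$ samples per user.

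To use fewer than $v$ users, we view this learner as an algorithm that is private with respect to blocks of $d/v$ samples. On $v^2/s$ blocks it achieves privacy parameter $s/v$. A martingale argument then shows that its output distributions have common mass $e^{-O(s)}$, so we can aggregate a second time. This requires $sm\gtrsim(v^2/s)(d/v)$, that is, $s\gtrsim\sqrt{vd/m}$.

For a Littlestone class we replace the counting measure by a measure that depends on the sample points. We construct it so that, within each cell, it barely changes when points are added. The analysis can then treat it as fixed.

For the lower bound, an accurate hypothesis for the product class must reveal $\Omega(v)$ among $\Theta(d)$ components of the data distribution, and it almost never reveals a component of mass zero. When the masses are random, the revealed set must therefore correlate with the users' data. Privacy limits the correlation with each user.

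\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{GKM21}. The domain $X$ is finite, and no bound depends on its size. We write $2^X$ for the set of functions $X\to\{0,1\}$, and $C\subseteq2^X$ is nonempty. Each user holds $m$ independent samples from a distribution $\MD$ on $X\times\{0,1\}$. Let $\err_\MD(f)=\Pr_{(x,y)\sim\MD}[f(x)\ne y]$, and let $\err_S(f)$ be the empirical error on a sample $S$. A learner is \emph{$(\alpha,\beta)$-accurate} if, whenever some member of $C$ has error zero, its output has error at most $\alpha$ with probability at least $1-\beta$.

We allow a failure symbol $\bot$, which may be replaced by any fixed hypothesis at the end. Put $\mathcal O=2^X\cup\{\bot\}$ and $\Bad_\alpha=\{f:\err_\MD(f)>\alpha\}\cup\{\bot\}$. For a nonnegative vector $W$ on $\mathcal O$ and $O\subseteq\mathcal O$, we write $W(O)=\sum_{f\in O}W(f)$.

\subsection{Tools from DP}

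\begin{defn}[DP~\cite{DMNS06,DKMMN06}]
An algorithm $\BA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\BA(z)\in O]\le e^\eps\Pr[\BA(z')\in O]+\delta$ for every set $O$ of outputs and all neighboring datasets $z,z'$.
\end{defn}

In Theorems~\ref{thm:main} and~\ref{thm:lb}, as in~\cite{GKM21}, neighbors differ by adding or removing a user. In Sections~\ref{sec:overlap}--\ref{sec:littlestone} we fix the number $n$ of inputs and let neighbors differ by replacing one of them. This suffices for the upper bound. Given any dataset, pad it with dummy users if it has fewer than $n$, and pass a uniformly random ordered selection of $n$ users to the algorithm. If a user is added, the two selections can be coupled to differ in at most one position.

\begin{lemma}[Subsampling~\cite{BBG18}]\label{lem:sub}
Under replacement, running an $(\eps,\delta)$-DP algorithm on $n$ users chosen without replacement from $n'\ge n$ users is $(\log(1+\frac n{n'}(e^\eps-1)),\frac n{n'}\delta)$-DP.
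\end{lemma}

\subsection{VC and Littlestone Dimensions}

Given a class $H\subseteq2^X$, the \emph{cells} of a set or sample of points are the equivalence classes of $H$ under agreement on those points.

\begin{lemma}[\cite{Sauer72,AST93}]\label{lem:vc}
Let $\vc(H)\le v\le M$. Any $2M$ points have at most $(2eM/v)^v$ cells. Moreover, for $S\sim\MD^M$,
\[
\Pr[\exists f\in H:\ \err_\MD(f)>\alpha,\ \err_S(f)\le\alpha/2]\le4(2eM/v)^ve^{-\alpha M/16}.
\]
\end{lemma}

The Littlestone dimension is the optimal mistake bound of a deterministic online learner~\cite{Lit88}, and we set $\Ldim(\emptyset)=-1$. If a point splits a class into two parts that both have dimension at least $r\ge0$, then the class has dimension at least $r+1$.

\section{Overlap Stability}\label{sec:overlap}

A \emph{record} is a sequence of samples of some fixed length. It will be either the data of a user or a block of samples. An \emph{$s$-record rule} $P$ assigns to each $s$-tuple $z$ of records a nonnegative vector $P_z$ on $\mathcal O$ of total mass at most one. Given records $z_1,z_2,\dots$ and an index set $J$ with $|J|\ge s$, define
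\[
\uP_J(f)=\min_{I\subseteq J,\ |I|=s}P_{z_I}(f),
\]
where $z_I$ lists the records indexed by $I$ in increasing order of index.

\begin{defn}[Overlap Stability]
An $s$-record rule $P$ is \emph{$\alpha$-accurate overlap stable} for $\MD$ if, when all samples are drawn independently from $\MD$,
\begin{align}
\Pr\big[\uP_{[2s]}(\mathcal O)<e^{-9s}\big]&\le e^{-s},\label{eq:o1}\\
\E\big[P_{z_{[s]}}(\Bad_\alpha)\big]&\le e^{-10s}.\label{eq:o2}
\end{align}
\end{defn}

\subsection{From Overlap Stability to DP}

Let $\Lambda=e^{20}$. Given an $s$-record rule $P$ and $\eps\in(0,1]$, the algorithm $\Agg_\eps(P)$ takes $n=\lceil8\Lambda s/\eps\rceil$ records $z$. It samples from $\mathcal O$ with probabilities proportional to
\[
W_z=e^{10s}\,\mathbf 1_\bot+\sum_{j=s}^{2s}\Lambda^{j-s}\,\E_{J\subseteq[n],\,|J|=j}\big[\uP_J\big],
\]
where $J$ is uniform among the sets of size $j$.

\begin{lemma}[cf.~\cite{DS26}]\label{lem:agg}
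For every $s$-record rule $P$, the algorithm $\Agg_\eps(P)$ is $(\eps,3e^{-10s})$-DP with respect to records. If $P$ is $\alpha$-accurate overlap stable for $\MD$, then on samples from $\MD$ its output lies in $\Bad_\alpha$ with probability at most $8e^{-s}$.
\end{lemma}

\begin{proof}
\textbf{(Privacy Analysis)} Let $z,z'$ differ in record $i$. Let $a_j$ and $b_j$ be the averages of $\uP_J$ over the $j$-sets that avoid $i$ and that contain $i$, respectively. The average over all $j$-sets is $(1-j/n)a_j+(j/n)b_j$. For $j>s$ we have $b_j\le a_{j-1}$ entrywise, because $\uP_J\le\uP_{J\setminus\{i\}}$. The vector $W^-=e^{10s}\mathbf 1_\bot+\sum_j\Lambda^{j-s}a_j$ does not depend on record $i$, and
\[
(1-2s/n)\,W^-\le W_z\le(1+2s\Lambda/n)\,W^-+b_s.
\]
The analogous bounds hold for $z'$. Since $b_s(\mathcal O)\le1$ and $(1+2s\Lambda/n)/(1-2s/n)\le e^{4s\Lambda/n}\le e^{\eps/2}$, every $O\subseteq\mathcal O$ satisfies $W_z(O)\le e^{\eps/2}W_{z'}(O)+1$, and symmetrically. Put $\tau=e^{-10s}$. As $W_z(\mathcal O)\ge1/\tau$, we get $W_{z'}(\mathcal O)\le(e^{\eps/2}+\tau)W_z(\mathcal O)$. Therefore
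\[
\frac{W_z(O)}{W_z(\mathcal O)}\le e^{\eps/2}(e^{\eps/2}+\tau)\frac{W_{z'}(O)}{W_{z'}(\mathcal O)}+\tau\le e^\eps\frac{W_{z'}(O)}{W_{z'}(\mathcal O)}+3\tau.
\]

\textbf{(Accuracy Analysis)} By~\eqref{eq:o1} and Markov's inequality, with probability at least $1-2e^{-s}$ at least half of the $2s$-sets $J$ have $\uP_J(\mathcal O)\ge e^{-9s}$. In that case $W_z(\mathcal O)\ge e^{11s}/2$. By~\eqref{eq:o2}, every $J$ has $\E[\uP_J(\Bad_\alpha)]\le e^{-10s}$, so $\E[W_z(\Bad_\alpha)]\le e^{10s}+2\Lambda^se^{-10s}=3e^{10s}$. The failure probability is thus at most $2e^{-s}+6e^{-s}$.
\end{proof}

\subsection{From DP on Blocks to Overlap Stability}

\begin{lemma}\label{lem:back}
Let $\mathsf B$ be an algorithm on $k$ blocks of $b$ samples that is $(\eps_1,\delta_1)$-DP with respect to blocks, where $\eps_1\le1$. Let $s,m\ge1$ be integers with
\[
k\eps_1^2\le s,\qquad 4k\delta_1\le e^{-18s},\qquad kb\le sm.
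\]
For $s$ users with $m$ samples each, let $P'$ be the rule that returns the output distribution of $\mathsf B$ on their first $kb$ samples, cut into $k$ blocks. If on samples from $\MD$ the output of $\mathsf B$ lies in $\Bad_\alpha$ with probability at most $e^{-10s}$, then $P'$ is $\alpha$-accurate overlap stable for $\MD$.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:o2} holds by assumption, so we prove~\eqref{eq:o1}. Put $\tau=e^{-9s}$ and $\psi(x)=1/(x+\tau)$.

Draw $k$ independent blocks, and let $p_i$ be the output distribution of $\mathsf B$ conditioned on the first $i$ of them. Draw $f\sim p_0$ independently of the blocks, and set $R_i=p_i(f)/p_0(f)$. Given $f$, this is a martingale with $R_0=1$. We claim that
\begin{equation}\label{eq:inverse}
\E[\psi(R_k)]\le2e^{2s}.
\end{equation}

Averaging the DP inequality gives $p_i(O)\le e^{\eps_1}p_{i-1}(O)+\delta_1$ for every $O$, and the same with $p_i$ and $p_{i-1}$ exchanged. Let $Y_i$ be the point of $[e^{-\eps_1}R_{i-1},e^{\eps_1}R_{i-1}]$ closest to $R_i$. Then
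\[
\E|R_i-Y_i|\le\E\sum_{h\in\mathcal O}\Big[\big(p_i(h)-e^{\eps_1}p_{i-1}(h)\big)_++\big(e^{-\eps_1}p_{i-1}(h)-p_i(h)\big)_+\Big]\le2\delta_1.
\]
For $x,y\ge0$ and $u=(y+\tau)/(x+\tau)$ we have the identity
\[
\psi(y)=\psi(x)-(y-x)\psi(x)^2+(u+u^{-1}-2)\psi(x).
\]
Take $x=R_{i-1}$ and $y=Y_i$. Then $|\log u|\le\eps_1$, so $u+u^{-1}-2\le2\eps_1^2$. Since $|\psi'|=\psi^2\le\tau^{-2}$, replacing $Y_i$ by $R_i$ on both sides gives
\[
\psi(R_i)\le(1+2\eps_1^2)\psi(R_{i-1})-(R_i-R_{i-1})\psi(R_{i-1})^2+2\tau^{-2}|R_i-Y_i|.
\]
The middle term has mean zero. Taking expectations and iterating yields $\E[\psi(R_k)]\le e^{2k\eps_1^2}(1+4k\delta_1\tau^{-2})$, which proves~\eqref{eq:inverse}.

Now draw $2s$ users and let $\omega=\sum_h\min_IP'_{z_I}(h)$, where $I$ ranges over the $s$-subsets of $[2s]$. Each ratio $R^I=P'_{z_I}(f)/p_0(f)$ is distributed as $R_k$, and $\omega\ge\E_f[\min_IR^I]$. Since $\psi$ is decreasing and convex,
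\[
\E[\psi(\omega)]\le\E\big[\psi(\min_IR^I)\big]\le\sum_I\E[\psi(R^I)]\le2\cdot4^se^{2s}.
\]
By Markov's inequality, $\Pr[\omega<\tau]\le2\tau\,\E[\psi(\omega)]\le4^{s+1}e^{-7s}\le e^{-s}$.
\end{proof}

\section{Learning with a Fixed Prior}\label{sec:fixed}

In this section $H$ is a class with $\vc(H)\le v$, and a \emph{prior} is any nonnegative vector $\mu$ on $H$. We say that $\mu$ is \emph{$\Gamma$-adapted} to $\MD$ if
\[
\mu(H)\le e^\Gamma\qquad\text{and}\qquad\mu(\{f:\err_\MD(f)=0\})\ge1.
\]
For example, the counting measure is $\log|H|$-adapted to every distribution realizable by $H$.

\subsection{From a Prior to Overlap Stability}

Given $t$ blocks of $b$ samples, let $S$ be their concatenation, and let $Q_S(f)$ be the cell of $S$ that contains $f$. The \emph{cell rule} is
\begin{equation}\label{eq:rule}
P^\mu_S(f)=e^{-t}\cdot\frac{\mu(f)}{\mu(Q_S(f))}\cdot\mathbf 1[\err_S(f)\le\alpha/2]\qquad(f\in H).
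\end{equation}
Here $0/0=0$, and $P^\mu_S$ vanishes outside $H$.

\begin{lemma}\label{lem:cell}
Let $M=tb\ge v$ satisfy $(2eM/v)^v\le e^t$ and $\alpha M\ge2\Gamma+208t$. Then $P^\mu$ is a $t$-record rule for every prior $\mu$. If $\mu$ is $\Gamma$-adapted to $\MD$, then $P^\mu$ is $\alpha$-accurate overlap stable for $\MD$.
\end{lemma}

\begin{proof}
There are at most $e^t$ cells and each receives mass at most $e^{-t}$, so $P^\mu$ is a rule.

\textbf{(Accuracy Analysis)} We have $P^\mu_S(\Bad_\alpha)=0$ outside the event in Lemma~\ref{lem:vc}. That event has probability at most $4e^te^{-13t}\le e^{-10t}$, which gives~\eqref{eq:o2}.

\textbf{(Overlap Analysis)} Let $T$ consist of $2t$ independent blocks. For each $t$-set $I\subseteq[2t]$, let $T_I$ be the corresponding half. The sample $T$ has at most $e^t$ cells. For two of them, let $\Delta(Q,Q')$ be the number of positions of $T$ at which they disagree. Consider the following event.
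\begin{quote}
$\mathcal E$: for every $I$, any two cells of $T$ that agree on $T_I$ satisfy $\Delta(Q,Q')\le7t$.
\end{quote}
Fix $I$. Permuting the $2M$ samples at random does not change the distribution of $T$, and makes $T_I$ a uniformly random half of them. A random half avoids a given set of more than $7t$ samples with probability at most $2^{-7t}$. A union bound over $I$ and over pairs of cells shows that $\mathcal E$ fails with probability at most $4^te^{2t}2^{-7t}\le e^{-t}$.

Assume that $\mathcal E$ holds. Let $\ell(Q)$ be the number of mistakes that the cell $Q$ makes on $T$, and let $Q^*$ maximize $\mu(Q)e^{-\ell(Q)}$. Since $\mu$ is adapted, some cell has $\ell(Q)=0$ and $\mu(Q)\ge1$. Hence $\mu(Q^*)e^{-\ell(Q^*)}\ge1$, and so $\ell(Q^*)\le\Gamma\le\alpha M/2$. The indicator in~\eqref{eq:rule} therefore equals one on $Q^*$ for every half $T_I$.

By maximality, every cell $Q$ of $T$ satisfies
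\[
\mu(Q)\le e^{\ell(Q)-\ell(Q^*)}\mu(Q^*)\le e^{\Delta(Q,Q^*)}\mu(Q^*).
\]
The cell of $T_I$ that contains $Q^*$ is a union of at most $e^t$ cells of $T$, each within distance $7t$ of $Q^*$. Its mass is thus at most $e^{8t}\mu(Q^*)$. It follows that $P^\mu_{T_I}(f)\ge e^{-9t}\mu(f)/\mu(Q^*)$ for all $I$ and all $f\in Q^*$. Summing over $f\in Q^*$ proves~\eqref{eq:o1}.
\end{proof}

\subsection{From the Cell Rule to a User-Level Learner}

Fix $\alpha\in(0,1)$, $\Gamma\ge v\log(e/\alpha)$, and integers $s,m\ge1$. Put
\[
V=v\log\frac{e\Gamma}{\alpha v},\qquad t=\lceil20V\rceil+13s,\qquad b=\left\lceil\frac{2\Gamma+208t}{\alpha t}\right\rceil,\qquad\eps_1=\frac s{9\Lambda t}.
\]
Since $\log(ex)\le x$, we have $v\le V\le2\Gamma$. The learner $\BA_\mu$ is built in three steps.
\begin{enumerate}
\item Let $\mathsf B=\Agg_{\eps_1}(P^\mu)$, where $P^\mu$ is the cell rule on $t$ blocks of $b$ samples. This algorithm takes $k=\lceil8\Lambda t/\eps_1\rceil$ blocks.
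\item Let $P'$ be the rule on $s$ users that Lemma~\ref{lem:back} obtains from $\mathsf B$.
\item Let $\BA_\mu=\Agg_1(P')$. This algorithm takes $\lceil8\Lambda s\rceil$ users.
\end{enumerate}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c_1\ge1$ for which the following holds. Suppose that
\begin{equation}\label{eq:cond}
\alpha ms^2\ge c_1(V\Gamma+s\Gamma+s^2).
\end{equation}
Then, for every prior $\mu$, the learner $\BA_\mu$ is well defined and is $(1,3e^{-10s})$-DP with respect to users. If $\mu$ is $\Gamma$-adapted to $\MD$, its output lies in $\Bad_\alpha$ with probability at most $8e^{-s}$.
\end{theorem}

\begin{proof}
We first check the hypotheses of Lemma~\ref{lem:cell}. We have $M=tb\ge v$ and $2\Gamma+208t\le\alpha M\le2\Gamma+209t$. Since $\Gamma\ge v$, and since $\log(4+418y)\le y/2$ for $y\ge20$,
\[
v\log(2eM/v)\le V+v\log(4+418t/v)\le V+t/2\le t.
\]
By Lemmas~\ref{lem:cell} and~\ref{lem:agg}, the algorithm $\mathsf B$ is $(\eps_1,\delta_1)$-DP with $\delta_1=3e^{-10t}$. If $\mu$ is adapted, $\mathsf B$ fails with probability at most $8e^{-t}\le e^{-10s}$.

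Next we check the hypotheses of Lemma~\ref{lem:back}. We have $k\le9\Lambda t/\eps_1=81\Lambda^2t^2/s$, so $k\eps_1^2\le s$. As $t\ge33$, we also have $4k\delta_1\le972e^{40}t^2e^{-10t}\le e^{-7t}\le e^{-18s}$. Finally, $t=O(V+s)$ and $V\le2\Gamma$ give
\[
kb=\frac kt\cdot M\le\frac{81\Lambda^2\,t\,(2\Gamma+209t)}{\alpha s}=O\left(\frac{V\Gamma+s\Gamma+s^2}{\alpha s}\right).
\]
By~\eqref{eq:cond}, this is at most $sm$ when $c_1$ is large enough. So $P'$ is well defined, and it is $\alpha$-accurate overlap stable if $\mu$ is adapted. Applying Lemma~\ref{lem:agg} to $P'$ completes the proof.
\end{proof}

We also need to know that small changes to the prior have little effect.

\begin{lemma}\label{lem:robust}
Let $Z$ be the set of points in a dataset $z$, and let $\xi\le1/2$. Suppose that every cell $Q$ of $Z$ satisfies $\mu(Q)>0$ and $\sum_{f\in Q}|\mu(f)-\mu'(f)|\le\xi\mu(Q)$. Then $d_{\mathrm{tv}}(\BA_\mu(z),\BA_{\mu'}(z))\le17\xi$.
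\end{lemma}

\begin{proof}
On each cell $Q$ of $Z$, every vector computed by $\BA_\mu(z)$ has the form $f\mapsto\phi(Q)\mu(f)/\mu(Q)$. Indeed, this holds for~\eqref{eq:rule}, where $\phi(Q)$ is either zero or $e^{-t}\mu(Q)/\mu(Q')$ for a union $Q'$ of cells of $Z$. The other operations are entrywise minima, nonnegative linear combinations, addition of a constant at $\bot$, and normalization. Each of them preserves this form and acts in the same way on the numbers $\phi(Q)$ and on the mass $\phi(\bot)$ of $\bot$.

Now replace $\mu$ by $\mu'$. The mass of a union of cells changes by a factor in $[e^{-2\xi},e^{2\xi}]$, so the numbers $\phi$ for~\eqref{eq:rule} change by a factor in $[e^{-4\xi},e^{4\xi}]$. Normalization doubles the exponent in such a bound, and the other operations preserve it. There are two nested normalizations, one for each use of $\Agg$. Thus the probability that the output is $\bot$, or that it lies in a given cell, changes by a factor in $[e^{-16\xi},e^{16\xi}]$. This contributes at most $16\xi$ to the total variation distance. Within each cell, the two conditional distributions are at distance at most $\xi$.
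\end{proof}

\section{Approximate-DP Learner for Littlestone Classes}\label{sec:littlestone}

In this section we prove Theorem~\ref{thm:main}. We first construct priors that depend on the data but are nearly consistent with one another (Theorem~\ref{thm:priors}). We then use them in the learner of Section~\ref{sec:fixed}.

\subsection{From Littlestone Dimension to Nearly Consistent Priors}\label{sec:priors}

For a partial labeling $\sigma$ of $|\sigma|$ points and a family $F\subseteq2^X$, let $F[\sigma]$ be the set of members of $F$ that extend $\sigma$. Following~\cite{MY26}, let $H\supseteq C$ consist of all $f\in2^X$ whose restriction to any set of at most $d+1$ points is realized by $C$. Since $v\le d$, we have $\vc(H)\le v$. From now on, cells are taken in this class $H$.

\begin{theorem}\label{thm:priors}
For every integer $N\ge1$ and every $\xi\in(0,1/2]$, there are priors $\mu_Z$ on $H$, one for each $Z\subseteq X$ with $|Z|\le N$, with the following properties.
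\begin{enumerate}
\item[(i)] Every cell $Q$ of $Z$ has $\mu_Z(Q)\ge1$, and $\mu_Z(H)\le2(100dN/\xi)^{3d}$.
\item[(ii)] If $Z\subseteq Z'$ and $|Z'|\le N$, then every cell $Q$ of $Z$ has $\sum_{f\in Q}|\mu_Z(f)-\mu_{Z'}(f)|\le\xi\mu_Z(Q)$.
\end{enumerate}
\end{theorem}

For the proof, put
\[
B=(100dN/\xi)^3,\qquad\eta=\frac\xi{6(d+1)},\qquad k_0=\left\lceil\frac{\log(2B^d)}\eta\right\rceil,\qquad k_1=N+2k_0+1.
\]
These choices give $k_1\le52Nd^2(\log B)/\xi\le\xi B/6$.

We extend the rank of~\cite{MY26} from hypotheses to families. For nonempty $F\subseteq H$, let $\rho(F)$ be the largest integer $r$ such that
\begin{equation}\label{eq:rank}
\Ldim(C[\sigma])\ge\min\{r,\ d+1-|\sigma|\}\quad\text{whenever }|\sigma|\le d+1\text{ and }F[\sigma]=F.
\end{equation}
The value $r=0$ qualifies by the definition of $H$, and $\sigma=\emptyset$ rules out $r>d$. So $0\le\rho(F)\le d$. Enlarging $F$ cannot decrease its rank.

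If a point $x$ splits $F$ into two nonempty parts of rank at least $r$, then $\rho(F)\ge r+1$. To see this, take $\sigma$ as in~\eqref{eq:rank}. The case $|\sigma|=d+1$ is immediate. Otherwise, apply~\eqref{eq:rank} to the two extensions of $\sigma$ to $x$. This shows that $x$ splits $C[\sigma]$ into two parts of dimension at least $\min\{r,d-|\sigma|\}$, as required.

Give $f\in H$ the weight $\pi(f)=B^{\rho(\{f\})}\ge1$. Call a family \emph{$j$-simple} if some decision tree of depth at most $j$, which queries labels of points of $X$, sends its members to distinct leaves. Subfamilies of a $j$-simple family are $j$-simple.

\begin{lemma}\label{lem:count}
Every nonempty $j$-simple family $F\subseteq H$ has $\pi(F)\le(1+1/B)^jB^{\rho(F)}$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the family is a singleton. For $j\ge1$, the first query splits $F$ into two $(j-1)$-simple parts. If one is empty, the induction hypothesis applies to $F$. Otherwise both have rank at most $\rho(F)$, and one has rank at most $\rho(F)-1$. Adding their bounds gives the claim.
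\end{proof}

\begin{lemma}\label{lem:simplify}
Let $\sigma$ be any partial labeling. For every $k_1$-simple family $F\subseteq H[\sigma]$ there is a $k_0$-simple family $F'\subseteq H[\sigma]$ with $\pi(F')\ge(1-\xi/3)\pi(F)$.
\end{lemma}

\begin{proof}
We may assume that $F$ is nonempty. By Lemma~\ref{lem:count}, $\pi(F)\le2B^d$. Starting from $F$, repeatedly split the current family at a point where each label carries more than an $\eta$ fraction of its weight, until no such point exists. Each split multiplies the weight by at most $1-\eta$, and nonempty families have weight at least one. So the resulting tree has depth at most $k_0$.

Let $G$ be the family at a leaf, and let $h$ be its weighted majority vote. At every point, at most an $\eta$ fraction of the weight of $G$ disagrees with $h$. Thus every restriction $\sigma'$ of $h$ to at most $d+1$ points satisfies
\[
\pi(G[\sigma'])\ge(1-\xi/6)\pi(G)>0.
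\]
As $G\subseteq H$, this shows that $h\in H$. Let $r=\rho(\{h\})$. Some such restriction $\sigma'$ violates~\eqref{eq:rank} with $r+1$ in place of $r$, and this $\sigma'$ also shows that $\rho(G[\sigma'])\le r$. By Lemma~\ref{lem:count},
\[
(1-\xi/6)\pi(G)\le\pi(G[\sigma'])\le(1+1/B)^{k_1}B^r\le e^{\xi/6}\pi(h).
\]
Hence $\pi(h)\ge(1-\xi/3)\pi(G)$.

The function $h$ agrees with $G$ wherever $G$ is unanimous, so it extends $\sigma$ and reaches the same leaf as $G$. We take $F'$ to be the set of the majority votes of all leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}]
In each cell of $Z$, choose a $k_0$-simple subfamily of maximum weight. Let $F_Z$ be the union of these subfamilies, and let $\mu_Z$ equal $\pi$ on $F_Z$ and zero elsewhere. Singletons are $k_0$-simple, so each cell has mass at least one. Querying the points of $Z$ first shows that $F_Z$ is $(N+k_0)$-simple. Lemma~\ref{lem:count} now gives (i).

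For (ii), put $F=F_Z\cap Q$ and $G=F_{Z'}\cap Q$. The part of $F$ in any cell of $Z'$ is $k_0$-simple, so $\pi(G)\ge\pi(F)$ by the maximality of the parts of $G$. The family $F\cup G$ is $k_1$-simple: running the trees for $F$ and $G$ in turn leaves at most two candidates, and one more query separates them. Lemma~\ref{lem:simplify} and the maximality of $F$ then give $\pi(F)\ge(1-\xi/3)\pi(F\cup G)$. Therefore
\[
\pi(F\triangle G)=2\pi(F\cup G)-\pi(F)-\pi(G)\le\frac{2\xi/3}{1-\xi/3}\,\pi(F)\le\xi\,\pi(F).\qedhere
\]
\end{proof}

\subsection{From Nearly Consistent Priors to an Approximate-DP Learner}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sub} with $n'=\lceil2n/\eps\rceil$, it suffices to treat $\eps=1$. Put $\lambda=\log(1/(\delta\beta))$, $\alpha'=\alpha/2$, and $m_0=\lceil3c_1/\alpha'\rceil$. Note that $\lambda\le\tilde d$ and $\tilde v\le\tilde d$.

We may also assume that $m_0\le m\le m_0+\lceil\tilde d^2/\alpha\rceil$. At the upper end of this range the claimed bound is already $O(\lambda)$, so further samples can be discarded. At $m=m_0$ it is $O(\tilde d)$. For $m<m_0$, we treat each group of $\lceil m_0/m\rceil$ users as one user. This preserves privacy and uses $O(\tilde d/(\alpha m))$ users.

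Let $\Gamma=c_2\tilde d$, where the constant $c_2\ge1$ is chosen below. Then $\Gamma\ge v\log(e/\alpha')$. We use the learners $\BA_\mu$ with accuracy parameter $\alpha'$, so that $V=v\log(e\Gamma/(\alpha'v))$, and with
\[
s=\left\lceil\log\frac{32}{\delta\beta}+\sqrt{\frac{3c_1V\Gamma}{\alpha'm}}+\frac{3c_1\Gamma}{\alpha'm}\right\rceil,\qquad n=\lceil8\Lambda s\rceil.
\]
Each of the three terms on the right of~\eqref{eq:cond} is at most $\alpha'ms^2/3$, so~\eqref{eq:cond} holds.

Let $\xi=\delta\beta/200$. Let $N$ be the least integer that is at least $\max\{v,2(nm)^2/\beta\}$ and satisfies $4(2eN/v)^ve^{-\alpha N/16}\le\beta/4$. Take the priors of Theorem~\ref{thm:priors}. Since $n=O(\Gamma)$, we have $N\le(c_2d/(\alpha\delta\beta))^{O(1)}$, and hence $\log\mu_Z(H)=O(\tilde d+d\log c_2)$. The implied constants do not depend on $c_2$. We can therefore fix an absolute constant $c_2$ for which $\mu_Z(H)\le e^\Gamma$ for all $Z$.

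On input $z$ with point set $Z$, our learner $\BA$ outputs $\BA_{\mu_Z}(z)$.

\textbf{(Privacy Analysis)} Let $z,z'$ be neighbors with point sets $Z,Z'$, and put $\mu=\mu_{Z\cup Z'}$. By Theorem~\ref{thm:priors}(ii) and Lemma~\ref{lem:robust}, $\BA(z)$ and $\BA(z')$ are within total variation distance $17\xi$ of $\BA_\mu(z)$ and $\BA_\mu(z')$, respectively. By Theorem~\ref{thm:fixed}, every set $O$ satisfies
\[
\Pr[\BA(z)\in O]\le e\Pr[\BA(z')\in O]+3e^{-10s}+17(1+e)\xi\le e\Pr[\BA(z')\in O]+\delta.
\]

\textbf{(Accuracy Analysis)} For the analysis only, draw a pool of $N$ samples from $\MD$, with point set $Z^*$ and empirical distribution $\hat\MD$. Then draw the $nm$ samples of $z$ independently from $\hat\MD$. Conditioned on no position of the pool being drawn twice, $z$ has distribution $\MD^{nm}$. So this way of generating $z$ changes the failure probability by at most $(nm)^2/(2N)\le\beta/4$.

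Fix the pool. The members of $H$ with zero error on $\hat\MD$ form a cell of $Z^*$, so $\mu_{Z^*}$ is $\Gamma$-adapted to $\hat\MD$. By Theorem~\ref{thm:fixed}, except with probability $8e^{-s}\le\beta/4$, the output of $\BA_{\mu_{Z^*}}(z)$ is some $f\in H$ with $\err_{\hat\MD}(f)\le\alpha/2$. Since $Z\subseteq Z^*$, Lemma~\ref{lem:robust} transfers this to $\BA(z)$ at a cost of $17\xi\le\beta/4$. Finally, by Lemma~\ref{lem:vc}, except with probability $\beta/4$ over the pool, every such $f$ has $\err_\MD(f)\le\alpha$. The total failure probability is at most $\beta$.

\textbf{(Number of Users)} Write $\tilde d=d\ell$, where $\ell=\lambda+\log(d/\alpha)$. Then
\[
V=v\log(ec_2d/\alpha')+v\log(\ell/v)\le O(\tilde v)+\ell=O(\tilde v+\lambda).
\]
Since $\sqrt{\lambda\tilde d/(\alpha m)}\le\lambda+\tilde d/(\alpha m)$, we obtain $n=O(s)=O\big(\lambda+\sqrt{\tilde v\tilde d/(\alpha m)}+\tilde d/(\alpha m)\big)$.
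\end{proof}

\section{Conclusions and Future Directions}

We have determined the worst-case trade-off between users and samples per user for approximate-DP learning, up to logarithmic factors. Several questions remain.
\begin{itemize}
\item The middle terms of Theorems~\ref{thm:main} and~\ref{thm:lb} differ by a factor of $\sqrt{\log(d/\alpha)\log(1/\delta)}$. We do not know which is closer to the truth.
\item Our lower bound concerns the hardest class of the given dimensions. Does Theorem~\ref{thm:main} hold for every class with its own item-level sample complexity, characterized in~\cite{DS26}, in place of $d$?
\item The learner of~\cite{GKM21} extends to the shuffle model, whereas ours pools the samples of different users. What is the trade-off in the shuffle model?
\end{itemize}

\appendix

\section{Lower Bounds}

In this section we prove Theorem~\ref{thm:lb}. Neighboring datasets now differ by adding or removing a user. The next lemma collects the properties of the class of Stemmer and Tsfadia that we use. It is not stated in this form in~\cite{ST26}, so we reproduce their argument in Appendix~\ref{app:st}. We say that $h$ is \emph{computed from} $Y$ if it is a function of $Y$ and of independent random coins.

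\begin{lemma}[{implicit in~\cite[Sections 2--4]{ST26}}]\label{lem:st}
For all integers $L\ge1$ and $r\ge2$ there are a class $C_{L,r}$ on a finite domain, with $\vc(C_{L,r})\le2$ and $\Ldim(C_{L,r})\le L+2$, and a random tuple $(\MD_1,\dots,\MD_L,O_1,\dots,O_L)$ with the following properties. The $\MD_j$ are distributions realized by a common member of $C_{L,r}$, and the $O_j$ are disjoint sets of hypotheses. Moreover:
\begin{enumerate}
\item[(a)] If $h$ is computed from $(\MD_1,\dots,\MD_L)$, then $\Pr[\min_j\err_{\MD_j}(h)\le1/5\text{ and }h\notin\bigcup_jO_j]\le0.04$.
\item[(b)] If $h$ is computed from $(\MD_i)_{i\ne j}$, then $\Pr[h\in O_j]\le1/r$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Put $g=\min\{\lfloor v/2\rfloor,\lfloor d/3\rfloor\}$, $L=\lfloor d/g\rfloor-2$, $K=gL$, and $r=\lceil1/\delta\rceil$. Then $g\ge v/5$, $L\ge1$, and $d/4\le K\le d$. Let $C$ be the product of $g$ copies of $C_{L,r}$ on disjoint domains, with one further dummy point that is always labeled zero. Both dimensions are subadditive under such products, so $\vc(C)\le v$ and $\Ldim(C)\le d$.

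Let $\BA$ be an $(\eps,\delta)$-DP learner for $C$ that is $(\alpha,\beta)$-accurate on $n$ users. We define an algorithm $\mathsf M$ whose users each hold $m$ symbols from $\{0,1,\dots,K\}$.
\begin{enumerate}
\item Draw the tuple of Lemma~\ref{lem:st} independently for each copy, and index the resulting pairs $(\MD_i,O_i)$ by $i\in[K]$.
\item Replace each symbol $i\ge1$ by a fresh sample from $\MD_i$, and each symbol $0$ by the dummy example. Run $\BA$ to obtain $h$.
\item Output the set $T$ of all $i$ such that $h$, restricted to the copy to which $i$ belongs, lies in $O_i$.
\end{enumerate}
The algorithm $\mathsf M$ is $(\eps,\delta)$-DP, and $|T|\le g$ always. By (b),
\begin{equation}\label{eq:absent}
\Pr[i\in T]\le\delta\quad\text{on every dataset that does not contain the symbol }i.
\end{equation}

We generate the input as follows. Let $p=200\alpha/K$, and draw $u_1,\dots,u_K$ independently and uniformly from $[0,1]$. Each of the $nm$ positions independently picks an index: each $i\in[K]$ with probability $p$, and $0$ otherwise. A position with index $i\ge1$ draws a bit $y$ of mean $u_i^2$, and holds the symbol $i$ if $y=1$. All other positions hold the symbol $0$. Given $u$ and the tuples, $\BA$ receives independent samples from a realizable mixture in which $\MD_i$ has weight $pu_i^2$.

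\textbf{(The Output Is Large)} Call a copy \emph{heavy} if the average of its $L$ values $u_i$ is at least $1/2$. By symmetry this has probability $1/2$. By convexity, a heavy copy has weight at least $pL/4=50\alpha/g$. Call a copy \emph{solved} if $h$ has error at most $1/5$ on one of its distributions. A heavy unsolved copy contributes more than $10\alpha/g$ to the error of $h$, so there are at most $g/10$ such copies when $\BA$ succeeds. The expected number of solved copies is therefore at least $g/2-g/10-\beta g\ge0.3g$. By (a),
\begin{equation}\label{eq:large}
\E|T|\ge0.3g-0.04g\ge g/4.
\end{equation}

\textbf{(The First and Third Terms)} Let $n_i$ be the number of users who hold the symbol $i$. Given $u$, it is binomial with success probability at most $q=\min\{1,mp\}$. As $e^\eps-1\le2\eps$, we have $\E[e^{\eps n_i}]\le e^{2\eps nq}$. Removing these $n_i$ users one at a time and applying~\eqref{eq:absent} gives
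\[
\Pr[i\in T]\le\E\left[e^{\eps n_i}\delta+\frac{e^{\eps n_i}-1}{e^\eps-1}\,\delta\right]\le\frac{2\delta}\eps\,e^{2\eps nq}.
\]
Summing over $i$ and using~\eqref{eq:large}, we get $e^{2\eps nq}\ge\eps/(8L\delta)\ge\delta^{-1/2}$. Hence
\[
n\ge\frac{\log(1/\delta)}{4\eps}\max\left\{1,\frac K{200\alpha m}\right\}.
\]

\textbf{(The Middle Term)} Let $\phi_i(u)=\Pr[i\in T\mid u]$, which is a polynomial in $u$. By~\eqref{eq:absent}, $\phi_i(u)\le\delta$ when $u_i=0$. Integrating by parts in $u_i$ gives
\[
\E[\phi_i]-\delta\le\E\left[(1-u_i)\frac{\partial\phi_i}{\partial u_i}\right].
\]
For a user $a$, let $Z_{a,i}$ be the sum of
\[
\frac{2(y-u_i^2)}{u_i(1+u_i)}
\]
over that user's positions with index $i$, where $y$ is the bit of the position. This summand is $1-u_i$ times the derivative in $u_i$ of the log-likelihood of $y$. Consequently $(1-u_i)\,\partial\phi_i/\partial u_i=\sum_a\E[\mathbf 1[i\in T]\,Z_{a,i}\mid u]$. Writing $Z_a(T)=\sum_{i\in T}Z_{a,i}$, we obtain from~\eqref{eq:large} that
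\begin{equation}\label{eq:corr}
\sum_{a=1}^n\E[Z_a(T)]\ge g/4-K\delta\ge g/8.
\end{equation}

Given $u$ and the index of the position, the summand has mean zero and variance $4(1-u_i)/(1+u_i)\le4$. So, given $u$, for any fixed set $T_0$ the variable $Z_a(T_0)$ has mean zero and variance at most $4mp|T_0|$. Let $T'$ be the output of $\mathsf M$ with user $a$ removed. Given $u$, it is independent of that user's indices and bits. Thus $\E[Z_a(T')]=0$ and $\E|Z_a(T')|\le2\sqrt{mpg}$.

Now fix $u$ and all indices and bits. The function $Z_a(\cdot)$ is bounded in absolute value by $\sum_i|Z_{a,i}|$. Applying DP to its positive and negative parts and then averaging, we get
\begin{align*}
\E[Z_a(T)]&\le\E[Z_a(T')]+(e^\eps-1)\,\E|Z_a(T')|+2\delta\sum_i\E|Z_{a,i}|\\
&\le4\eps\sqrt{mpg}+4\delta K\sqrt{mp}\ \le\ 8\eps\sqrt{mpg}.
\end{align*}
Together with~\eqref{eq:corr}, this gives
\[
n\ge\frac1{64\eps}\sqrt{\frac g{mp}}=\frac1{64\eps}\sqrt{\frac{gK}{200\alpha m}}=\Omega\left(\frac1\eps\sqrt{\frac{vd}{\alpha m}}\right).\qedhere
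\]
\end{proof}

\section{The Class of Stemmer and Tsfadia}\label{app:st}

The construction and the arguments in this section are from~\cite{ST26}. We only allow an arbitrary alphabet size $r$ and record exactly what the hypothesis may depend on.

\begin{proof}[Proof of Lemma~\ref{lem:st}]
\textbf{(The Set Family)} Let $U_0$ be a singleton and $\MB_0=\{\emptyset,U_0\}$. Let $U_{i+1}=[r]^{U_i}$ be the set of words with positions in $U_i$. Let $\MB_{i+1}$ consist of $\emptyset$ and of all subcubes of $U_{i+1}$ whose set of free positions belongs to $\MB_i$. Put $U=U_L$ and $\MB=\MB_L$. The members of $\MB_{i+1}$ that contain a given word form a copy of $\MB_i$, and pairwise intersecting subcubes have a common word. Induction therefore gives the following facts.
\begin{enumerate}
\item The family $\MB$ is closed under intersection. Among any three members, two have the same intersection as all three.
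\item Every maximal chain has the form $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_{L+1}=U$, with $F_1$ a singleton.
\item If one member $F_j$ with $1\le j\le L$ is deleted from a maximal chain, there are exactly $r$ ways to fill the gap, and any two of them intersect in $F_{j-1}$. (For $j=1$ these are the $r$ words of $F_2$. For $j\ge2$ the statement is inherited from $\MB_{L-1}$.)
\end{enumerate}
The \emph{join} of some members is the smallest member that contains them. Among any three members $B_1,B_2,B_3$, two have the same join as all three. Otherwise, let $J_i$ be the join of the two other than $B_i$. Then $B_i$ is not contained in $J_i$ but is contained in the other two joins, so $J_1,J_2,J_3$ contradict the first fact.

\textbf{(The Class)} Let $\mathcal P=\MB\setminus\{\emptyset,U\}$ and $\kappa=100|\MB|$. Take a finite field $\mathbb F$ of characteristic two that contains disjoint sets $S_B$ of size $\kappa^2$, one for each nonempty $B\in\MB$. Designate $\kappa$ elements of $\mathbb F$ as \emph{keys}. A target consists of an affine function $A_0:\mathbb F\to\mathbb F$ and, for each $E\in\mathcal P$, a key $x_E$ and an affine function $A_E$. Define
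\[
c_E=\sum_{E'\in\mathcal P:\,E'\cap E=\emptyset}x_{E'},\qquad f_B=A_0+\sum_{E\in\mathcal P:\,E\supseteq B}c_EA_E,\qquad w_B=(x_E,A_E)_{E\in\mathcal P:\,E\not\supseteq B}.
\]
A point is a tuple $(B,w,a,b)$, where the \emph{base} $B\in\MB$ is nonempty, $w$ is a list of the same format as $w_B$, $a\in S_B$, and $b\in\mathbb F$. Its label is one exactly when $w=w_B$ and $b=f_B(a)$.

The lists at several bases determine the list at their join. For $\emptyset\ne B\subseteq J$, the list $w_J$ determines $w_B$. It also determines $f_B-f_J$, because a set disjoint from some $E\supseteq B$ cannot contain $J$. Distinct positive points have distinct arguments $a$. Hence two or more positive points whose bases have join $J$ determine $w_J$ and $f_J$, and with them all labels at bases inside $J$.

Among three positive points, some two therefore force the third to be positive, so the VC dimension is at most two. Next, consider the online learner that predicts one only when the earlier positive points force it. After its first two mistakes, each further mistake strictly enlarges the join of the positive bases. This can happen at most $L$ times, so the Littlestone dimension is at most $L+2$.

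\textbf{(The Random Tuple)} Choose a target and a maximal chain independently and uniformly. Encode the elements of $\mathbb F$ as bit strings. The \emph{distribution at $B$} picks $a\in S_B$ uniformly, lets $b$ be $f_B(a)$ with its last bit set to one, and outputs $(B,w_B,a,b)$ with its label. This label is the last bit of $f_B(a)$. Let $\MD_j$ be the distribution at $F_j$.

From a hypothesis $h$ and the target, we compute a word as follows. For each $E\in\mathcal P$ and each base $B$, try all $\kappa$ values of $x_E$, keeping the rest of the target fixed. The \emph{guess} of $B$ is the value that minimizes the error of $h$ on the resulting distribution at $B$, with ties broken in a fixed order. Discard $E$ if some base guesses its true key. Then fill each position of the word with the letter prescribed by the first surviving subcube that fixes this position, or with the letter $1$ if there is none. Let $O_j$ be the set of hypotheses whose word lies in $F_j\setminus F_{j-1}$. These sets are disjoint.

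\textbf{(Proof of (b))} Condition on the target, on $(F_i)_{i\ne j}$, and on $h$. The word is then fixed. The set $F_j$ is uniform among $r$ choices, and the corresponding sets $F_j\setminus F_{j-1}$ are disjoint.

\textbf{(Proof of (a))} Fix the chain and let $I=F_L$. The key $x_I$ appears in no list $w_{F_j}$. It also appears in no $f_{F_j}$, because every $E\supseteq F_j$ meets $I$. So $x_I$ is independent of $h$ and the rest of the target taken together, and hence of the guesses for $I$. Thus $I$ is discarded with probability at most $|\MB|/\kappa=0.01$.

Next, condition on all keys, on all $A_E$ with $E\in\mathcal P\setminus\{I\}$, on $A_0+c_IA_I$, and on $h$. The first three items determine every $\MD_j$, so $A_I$ is still uniform. Suppose that $\err_{\MD_j}(h)\le1/5$ for some $j$, and let $B=F_j$ for the least such $j$. Take $E\in\mathcal P$ disjoint from $I$, and change $x_E$ by some $\Delta\ne0$. This adds to $f_B$ the function $\Delta A_I$ plus a fixed function. So the new $f_B$ is a uniformly random affine function, while the new $w_B$ is fixed. The errors of $h$ at the $\kappa^2$ arguments are then pairwise independent fair bits. By Chebyshev's inequality, their average is at most $1/5$ with probability less than $3/\kappa^2$. We take a union bound over the at most $|\MB|\kappa$ pairs $(E,\Delta)$. Except with probability $0.03$, the base $B$ guesses the true key of every $E$ disjoint from $I$, and all such $E$ are discarded.

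Outside these two exceptional events, $I$ survives and every survivor meets $I$. The word then agrees with $I$ at every position that $I$ fixes. So it lies in $I=\bigcup_j(F_j\setminus F_{j-1})$, which means that $h\in\bigcup_jO_j$.
\end{proof}

\end{document}
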